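\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Fp}{\mathcal{F}_+}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\theoremstyle{definition}
\newtheorem{den}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the interaction of deep spectral zeros in the prediction of
deterministic stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
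\maketitle

\begin{abstract}
\noindent
A stationary sequence with spectral density $f$ is deterministic exactly when
$f$ has a {\it deep zero}, a point near which $\ln f$ is not integrable.
Babayan and Ginovyan observed that in Rosenblatt's classical example no single
zero accounts for the rate at which the prediction error decays. We ask how the
contributions of different zeros combine. For every spectral density with
finitely many deep zeros we prove that the prediction error is asymptotically
an explicit constant times the product of the errors of the single zeros, each
computed from a {\it lengthened past}. The lengthening obeys an inverse-square
law in the distances between the zeros. No smoothness, monotonicity or growth
condition is imposed. For almost everywhere positive densities whose deep zeros
form finitely many disjoint closed sets, we obtain two-sided bounds of the same
form, and a necessary and sufficient condition for the interaction to be
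negligible. For two zeros of the form
$\exp\{-a_j|e^{i\la}-e^{i\la_j}|^{-\beta_j}\}$, $\beta_j>1$, this condition
reads $(\beta_1-1)(\beta_2-1)<4$.
\end{abstract}

\section{Introduction}

Let $X(t)$, $t\in\mathbb{Z}$, be a second-order stationary sequence, real or
complex, with mean zero and spectral density $f(\la)$, $\la\in[-\pi,\pi]$.
The mean squared error of the best linear forecast of $X(0)$ from
$X(-n),\ldots,X(-1)$ is
\[
\si_n^2(f)=\min_{c_1,\ldots,c_n}\int_{-\pi}^{\pi}
\Big|1-\sum_{l=1}^n c_le^{-il\la}\Big|^2f(\la)\,d\la .
\]
By the Kolmogorov--Szeg\H{o} theorem, $\si_n^2(f)$ decreases to $2\pi G(f)$,
where $G(f)=\exp\{\frac1{2\pi}\int\ln f\,d\la\}$ is the geometric mean of $f$.
The sequence is called {\it deterministic} if this limit is zero. This happens
exactly when $f$ has a {\it deep zero}, that is, a point in no neighborhood of
which $\ln f$ is integrable.

The basic example is the Pollaczek density
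\[
f_a(\la)=\frac{\exp\{(2|\la|-\pi)(a/2)\cot|\la|\}}{\cosh((\pi a/2)\cot\la)},
\qquad a>0 .
\]
It has two deep zeros on the circle, $\la=0$ and $\la=\pi$. Near them it is
comparable, respectively, to
\begin{equation}\label{hat}
\hat f_1(\la)=\exp\{-a\pi/|\la|\}\qquad\text{and}\qquad
\hat f_2(\la)=\exp\{-a\pi/(\pi-|\la|)\}.
\end{equation}

\begin{TA}[Rosenblatt \cite{Ros}]
The sequence $n^a\si_n^2(f_a)$ has a finite positive limit.
\end{TA}

Babayan, Ginovyan and Taqqu \cite{BGT} and Babayan and Ginovyan \cite{BG}
extended Theorem A by means of the relation
\begin{equation}\label{ratio}
\lim_{n\to\infty}\frac{\si_n^2(fg)}{\si_n^2(f)}=G(g).
\end{equation}
They proved it for densities $f$ with $\si_{n+1}(f)/\si_n(f)\to1$ and for
classes of factors $g$ with finitely many power singularities (see also the
survey \cite{BG2}). For almost everywhere positive $f$, results of this kind go
back to M\'at\'e, Nevai and Totik \cite{MNT2} (Theorem B in Section
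\ref{aux}). Nevai conjectured that in this case \eqref{ratio} holds whenever
$\ln g$ is integrable. Borichev, Kononova and Sodin \cite{BKS2} disproved the
conjecture.

The factors $g$ in these extensions create no new deep zero. The paper
\cite{BG} ends with an example in which one is created. It is shown there that
$\si_n^2(f_a)=o(\si_n^2(\hat f_j))$ for $j=1,2$, so that the two zeros produce
Rosenblatt's rate only together. This suggests the following question.
{\it How is the prediction error of a density with several deep zeros composed
from the errors of the single zeros, and does it depend on where the zeros are?}

Here is our answer. Let $f$ be any spectral density with finitely many deep
zeros $\la_1,\ldots,\la_k$. Let $f_j$ be equal to $f$ on a small arc around
$\la_j$ and to $1$ elsewhere, and put $h=f/(f_1\cdots f_k)$. Then
\begin{equation}\label{intro1}
\si_n^2(f)\sim(2\pi)^{1-k}\,G(h)\,\si_{n_1}^2(f_1)\cdots\si_{n_k}^2(f_k),
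\end{equation}
where the integers $n_j=n_j(n)$ satisfy
\begin{equation}\label{intro2}
n_j=n+(1+o(1))\sum_{i\ne j}
\frac{\ln(1/\si_{n_i}(f_i))}{\sin^2((\la_i-\la_j)/2)} .
\end{equation}
Thus each zero acts on the others as if it supplied them with additional
observations. Their number is proportional to the logarithm of the accuracy
that the zero produces, and inversely proportional to the squared chordal
distance. This is Theorem \ref{T2}.

The result is deduced from two-sided bounds which hold for almost everywhere
positive densities whose deep zeros are divided into finitely many disjoint
closed sets (Theorem \ref{T1}). In the same generality we determine exactly
when every $n_j$ in \eqref{intro1} can be replaced by $n$ (Theorem \ref{T3}).
The case of one set gives a local form of \eqref{ratio}: if $f>0$ almost
everywhere and $\ln g$ and $fg$ are integrable, then the singularities of $g$
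need to be of power type only near the deep zeros of $f$ (Theorem \ref{T4}).

The closest earlier results known to us are of three kinds. Borichev, Kononova
and Sodin \cite{BKS1} found $\ln\si_n(f)$ up to a bounded factor for deep zeros
satisfying certain regularity conditions. The interaction is invisible at that
precision. The asymptotics of Levin and Lubinsky \cite{LL} for exponential
weights on an interval give $\si_n(f)$ up to a factor $1+o(1)$ for even
densities which satisfy smoothness and convexity conditions and vanish only at
$0$, or at $0$ and $\pi$. Finally, the idea of assembling asymptotics from
separated singularities is classical for Toeplitz determinants with
Fisher--Hartwig symbols (Widom \cite{Wi}, Basor \cite{Ba}). Those symbols have
integrable logarithms.

In our setting the orthogonal polynomials of a single zero are not known even
approximately, and the proof does not use their asymptotics near the zero. We
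glue their moduli along arcs and show that the resulting outer function can be
used as a predictor (Lemma \ref{glue}). The tools are Khrushchev's formulas
\cite{Kh} and a contour deformation followed by a small-norm estimate, in the
spirit of Deift and Zhou \cite{DZ}.

We use the following notation. Functions of $\la$ are identified with functions
of $\zeta=e^{i\la}$ on the unit circle $\T$. The open unit disk is $\D$,
$dm=d\la/2\pi$, and $L^p=L^p(m)$. Integrals $dm$ without a domain are taken
over $\T$. The Poisson integral of $v\in L^1$ is
\[
\PP[v](z)=\int\frac{1-|z|^2}{|\zeta-z|^2}\,v(\zeta)\,dm(\zeta),\qquad z\in\D .
\]
We write $v^\pm=\max(\pm v,0)$, and $\one_E$ is the indicator of $E$. The
relation $a_n\sim b_n$ means that $a_n/b_n\to1$, and $a_n\simeq b_n$ means that
$a_n/b_n$ has a finite positive limit.

Sections \ref{pre} and \ref{aux} contain definitions and auxiliary facts. The
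main results are stated in Section \ref{main} and proved in Section
\ref{proofs}. Section \ref{ex} treats two examples.

\section{Preliminaries}\label{pre}

\subsection{Orthogonal polynomials and Schur functions}

Denote by $\Fp$ the class of integrable functions on $\T$ which are positive
almost everywhere. For $w\in\Fp$ let $\ph_n=\ph_n(w)$ be the orthonormal
polynomials in $L^2(w\,dm)$ with positive leading coefficients, and let
$\ph_n^*(z)=z^n\overline{\ph_n(1/\bar z)}$. Let $\alpha_0,\alpha_1,\ldots$ be
the Verblunsky coefficients of $w$, and let $s_n=s_n(w):\D\to\D$ be the
analytic function with Schur parameters $\alpha_n,\alpha_{n+1},\ldots$ We put
\[
\ell_n(w)=\ln\frac{2\pi}{\si_n^2(w)},\qquad
u_n(w)=\ln|\ph_n^*|^2\quad\text{on }\T .
\]
Parts (a) and (b) of the next proposition are classical (see Simon
\cite[Chapter 1]{Si}). Part (c) is due to Khrushchev \cite{Kh} (see also
\cite[Section 9.2]{Si}).

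\begin{pp}\label{P1}
Let $w\in\Fp$.
\begin{itemize}
\item[(a)] The polynomial $\ph_n^*$ has no zeros in $\overline\D$, and
$\int u_n(w)\,dm=\ln\ph_n^*(0)^2=\ell_n(w)$.
\item[(b)] The density $|\ph_n^*|^{-2}$ has the same moments of orders
$0,\pm1,\ldots,\pm n$ as $w$. Its Verblunsky coefficients are
$\alpha_0,\ldots,\alpha_{n-1},0,0,\ldots$
\item[(c)] We have
\[
w=\frac{1-|s_n|^2}{|\ph_n^*-z\ph_ns_n|^2}\ \text{ a.e. on }\T,\qquad
\PP\big[|\ph_n^*|^2w\big]={\rm Re}\,
\frac{\ph_n^*+z\ph_ns_n}{\ph_n^*-z\ph_ns_n}\ \text{ in }\D .
\]
\end{itemize}
\end{pp}

The following three limit relations are due to Rakhmanov \cite{Ra}, to
M\'at\'e, Nevai and Totik \cite{MNT1}, and to Khrushchev \cite{Kh},
respectively (see also \cite[Chapter 9]{Si}).

\begin{pp}\label{P2}
If $w\in\Fp$, then, as $n\to\infty$,
\[
{\rm(a)}\ \ \frac{\si_{n+1}(w)}{\si_n(w)}\to1,\qquad
{\rm(b)}\ \int\big|e^{u_n(w)}w-1\big|\,dm\to0,\qquad
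{\rm(c)}\ \int|s_n(w)|^2dm\to0 .
\]
\end{pp}

In the terminology of \cite{BGT,BG}, part (a) says that the sequence
$\si_n(w)$ is {\it weakly varying}.

\subsection{Deep zeros and separated components}

Let $Z(f)\subset\T$ be the set of deep zeros of $f$. It is closed, and $\ln f$
is integrable on every compact set disjoint from it. In particular, a spectral
density for which $Z(f)$ is finite belongs to $\Fp$.

\begin{den}
A function $g\ge0$ is {\it of power type near} a closed set $Z\subset\T$ if
there is a trigonometric polynomial $t\not\equiv0$ such that $tg$ and $t/g$ are
essentially bounded on a neighborhood of $Z$.
\end{den}

\begin{den}\label{sep}
Densities $f_1,\ldots,f_k\in\Fp$ are {\it separated components} of $f\in\Fp$ if
the sets $Z_j=Z(f_j)$ are nonempty and pairwise disjoint, their union is
$Z(f)$, and $f/f_j$ is of power type near $Z_j$ for each $j$.
\end{den}

For separated components we always write $h=f/(f_1\cdots f_k)$. The function
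$\ln h$ is integrable near every point, and so $0<G(h)<\infty$.

\begin{rem}
Every division of $Z(f)$ into finitely many disjoint nonempty closed sets $Z_j$
yields separated components: take $f_j=f$ on a small neighborhood of $Z_j$ and
$f_j=1$ elsewhere. Products give another example. If $f,g\in\Fp$ are
deterministic, $fg\in L^1$, and each of $f,g$ is of power type near the deep
zeros of the other, then $f$ and $g$ are separated components of $fg$, with
$h=1$.
\end{rem}

\section{Interaction of deep zeros: Auxiliary results}\label{aux}

We need \eqref{ratio} in the following form.

\begin{TB}[M\'at\'e, Nevai and Totik \cite{MNT2}]
Let $f\in\Fp$, let $g$ be of power type near the whole circle $\T$, and let
$fg\in L^1$. Then \eqref{ratio} holds.
\end{TB}

It is convenient to allow a past of non-integer length. For $w\in\Fp$ we define
$\si_x(w)$, $x\ge0$, by interpolating $\ln\si_n(w)$ linearly, with
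$\si_0^2(w)=\int_{-\pi}^\pi w\,d\la$. Given $f_1,\ldots,f_k\in\Fp$, we put
\[
L_j(x)=\ln\frac{\si_0^2(f_j)}{\si_x^2(f_j)},\qquad x\ge0 .
\]
These functions are nonnegative and nondecreasing, and
$L_j(n)=\ell_n(f_j)-\ell_0(f_j)$. By Proposition \ref{P2}(a) their slopes tend
to zero. Hence $L_j(x)=o(x)$, and a bounded change of $x$ changes $L_j(x)$ by
$o(1)$ as $x\to\infty$.

For an array $c=(c_{ij})_{i\ne j}$ of nonnegative numbers, consider the system
\begin{equation}\label{sys}
\nu_j=\Phi_j(\nu):=n+\sum_{i\ne j}c_{ij}L_i(\nu_i),\qquad j=1,\ldots,k .
\end{equation}

\begin{pp}\label{P3}
Let $C>0$. For all sufficiently large $n$ and all arrays with
$0\le c_{ij}\le C$, the system \eqref{sys} has a unique solution
$\nu=\nu(n,c)$ in $[n,\infty)^k$. It has the following properties.
\begin{itemize}
\item[(a)] Let $x\in[n,\infty)^k$ and $b\ge0$. If $x_j\le\Phi_j(x)+b$ for all
$j$, then $x_j\le\nu_j+2b$ for all $j$. If $x_j\ge\Phi_j(x)-b$ for all $j$,
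then $x_j\ge\nu_j-2b$ for all $j$.
\item[(b)] The solution is continuous in $c$, and $\nu_j(n,c)\sim n$ uniformly
in $c$.
\end{itemize}
\end{pp}

\begin{proof}
Take $n$ so large that the slopes of all $L_i$ on $[n,\infty)$ are at most
$1/(2kC)$. Then $\Phi$ maps $[n,\infty)^k$ into itself, and
\begin{equation}\label{contr}
\Phi_j(x)-\Phi_j(y)\le\tfrac12\max_i(x_i-y_i)^+ .
\end{equation}
So $\Phi$ is a contraction in the maximum norm and has a unique fixed point.
Under the first assumption in (a), \eqref{contr} shows that
$d=\max_i(x_i-\nu_i)^+$ satisfies $d\le d/2+b$. The second assertion is proved
in the same way. Continuity in $c$ follows by applying (a) to $x=\nu(n,c')$.
Finally, $L_i(x)=o(x)$ gives $\max_j\nu_j\le n+o(\max_j\nu_j)$.
\end{proof}

\section{Interaction of deep zeros: The main results}\label{main}

Let $f_1,\ldots,f_k$ be separated components of $f\in\Fp$. We define their
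{\it interaction} $\Delta_n$ by
\begin{equation}\label{Delta}
\si_n^2(f)=(2\pi)^{1-k}\,G(h)\,\si_n^2(f_1)\cdots\si_n^2(f_k)\,e^{-\Delta_n},
\end{equation}
and we say that the components {\it act independently} if $\Delta_n\to0$. The
interaction will be compared with
\[
S_n(c)=\sum_{j=1}^k\big[L_j(\nu_j(n,c))-L_j(n)\big]\ge0,
\]
the total gain from lengthening the pasts according to \eqref{sys}. For
$i\ne j$ let $d_{ij}$ and $D_{ij}$ be the least and the greatest value of
$|\zeta-\zeta'|$ for $\zeta\in Z_i$, $\zeta'\in Z_j$.

\begin{thm}\label{T1}
Let $f_1,\ldots,f_k$ be separated components of $f\in\Fp$, and let
$0\le c_{ij}^-<2/D_{ij}^2$ and $c_{ij}^+>2/d_{ij}^2$ for all $i\ne j$. Then
\begin{equation}\label{two}
S_n(c^-)-o(1)\le\Delta_n\le S_n(c^+)+o(1)\qquad\text{as }n\to\infty .
\end{equation}
In particular, $\liminf\Delta_n\ge0$.
\end{thm}

For isolated zeros $d_{ij}=D_{ij}$, and we obtain the inverse-square law.

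\begin{thm}\label{T2}
Let $f$ be a spectral density with finitely many deep zeros
$\la_1,\ldots,\la_k$. Let $f_1,\ldots,f_k$ be separated components of $f$ such
that $\la_j$ is the only deep zero of $f_j$. Then there are numbers
$\theta_n\to1$ such that
\begin{equation}\label{law}
\si_n^2(f)\sim(2\pi)^{1-k}\,G(h)\prod_{j=1}^k\si_{\nu_j}^2(f_j),
\end{equation}
where $(\nu_1,\ldots,\nu_k)$ is the solution of the system
\[
\nu_j=n+\theta_n\sum_{i\ne j}\frac{L_i(\nu_i)}{2\sin^2((\la_i-\la_j)/2)},
\qquad j=1,\ldots,k .
\]
\end{thm}

Since $L_i(x)\to\infty$, taking $n_j=\lfloor\nu_j\rfloor$ gives \eqref{intro1}
and \eqref{intro2}. When the errors of the single zeros behave regularly, the
interaction is a sum over pairs.

\begin{cor}\label{C1}
Under the assumptions of Theorem \ref{T2}, suppose that $L_j(x)=K_j(x)+o(1)$,
where $K_j$ is continuously differentiable for large $x$ and
$K_j'(x)\sim\gamma_jB_jx^{\gamma_j-1}$ with $B_j>0$ and $0<\gamma_j<1$. Then
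\[
\Delta_n=(1+o(1))\sum_{i<j}
\frac{(\gamma_i+\gamma_j)B_iB_j}{2\sin^2((\la_i-\la_j)/2)}\,
n^{\gamma_i+\gamma_j-1}+o(1).
\]
\end{cor}

We return to arbitrary closed sets $Z_j$. The next theorem characterizes
independence by a strengthened form of weak variation.

\begin{thm}\label{T3}
Separated components $f_1,\ldots,f_k$ of a density $f\in\Fp$ act independently
if and only if
\begin{equation}\label{crit}
\lim_{n\to\infty}\frac{\si_{n+L_i(n)}(f_j)}{\si_n(f_j)}=1
\qquad\text{for all }i\ne j .
\end{equation}
\end{thm}

Condition \eqref{crit} involves only pairs of components, and it is unchanged
when a component is rotated. So the positions of the zeros have no influence on
whether the interaction is negligible.

\begin{cor}\label{C2}
Let $f_1,\ldots,f_k$ be separated components of $f\in\Fp$.
\begin{itemize}
\item[(a)] If $\si_{n+1}(f_j)/\si_n(f_j)=1-o(n^{-1/2})$ for all $j$, then the
components act independently.
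\item[(b)] If the components act independently, then
\begin{equation}\label{prod}
\ln\si_n(f_i)\cdot\ln\si_n(f_j)=o(n)\qquad\text{for all }i\ne j .
\end{equation}
\item[(c)] If each $L_j$ differs by $o(1)$ from a concave function on
$[0,\infty)$, then \eqref{prod} is also sufficient for independence.
\end{itemize}
\end{cor}

Our last result localizes Theorem B.

\begin{thm}\label{T4}
Let $f\in\Fp$, $g\ge0$, $\ln g\in L^1$ and $fg\in L^1$. If $g$ is of power type
near $Z(f)$, then \eqref{ratio} holds.
\end{thm}

Thus the failure of Nevai's conjecture, found in \cite{BKS2}, can be caused
only by the behavior of $g$ arbitrarily close to the deep zeros of $f$.

\begin{rem}
No rate is claimed for the convergence $\theta_n\to1$. In particular, when
$\Delta_n\to\infty$, Corollary \ref{C1} gives the leading term of $\Delta_n$,
and not $e^{-\Delta_n}$ up to a factor $1+o(1)$.
\end{rem}

\section{Proofs}\label{proofs}

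\subsection{Lemmas}

The first lemma shows that the growth of $\ell_n(w)=\int u_n(w)\,dm$ comes
entirely from the positive part of $u_n(w)$ near the deep zeros.

\begin{lem}\label{loc}
Let $w\in\Fp$ and $u_n=u_n(w)$. Then the functions $u_n^-$ are bounded in
$L^2$. If $\ln w$ is integrable on a set $E$, then
$\int_E|u_n+\ln w|\,dm\to0$.
\end{lem}

\begin{proof}
We have $\int e^{u_n}w\,dm=1$, and $\int e^{-u_n}dm=\int w\,dm$ by Proposition
\ref{P1}(b). Since $(x^+)^2\le2e^x$, both $(u_n+\ln w)^+$ and $u_n^-$ are
bounded in $L^2$. The inequality
\[
|u_n+\ln w|\le(u_n+\ln w)^++u_n^-+|\ln w|
\]
now shows that the functions $u_n+\ln w$ are uniformly integrable on $E$. They
tend to zero in measure by Proposition \ref{P2}(b).
\end{proof}

The second lemma is a form of the standard expressions for the functions of the
second kind. We include a proof.

\begin{lem}\label{second}
Let $w\in\Fp$ and $\omega_N=1/(\ph_N^*-z\ph_Ns_N)$. Then $\omega_N$ is analytic
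in $\D$, $\omega_N(0)=e^{-\ell_N(w)/2}$, and
\begin{equation}\label{poi}
\PP\big[w\overline{\ph_N^*}\big]=\omega_N+\overline{z^{N+1}s_N\omega_N}
\qquad\text{in }\D .
\end{equation}
\end{lem}

\begin{proof}
We omit the index $N$. The first two assertions follow from Proposition
\ref{P1}(a) and the inequality $|\ph|\le|\ph^*|$ in $\D$.

Suppose first that only finitely many Verblunsky coefficients are nonzero. Then
$s$ is rational and $|s|<1$ on $\overline\D$, so $\omega$ is continuous on
$\overline\D$. On $\T$ we have $\bar\ph=\bar z^N\ph^*$ and
$\overline{\ph^*}=\bar z^N\ph$. Hence, by Proposition \ref{P1}(c),
\[
\omega+\overline{z^{N+1}s\omega}
=|\omega|^2\Big[\overline{\ph^*}-\overline{z\ph s}
+\bar z^{N+1}\bar s\,(\ph^*-z\ph s)\Big]
=|\omega|^2(1-|s|^2)\overline{\ph^*}=w\overline{\ph^*}
\]
on $\T$, and \eqref{poi} follows.

In general, apply this to $w_p=|\ph_p^*|^{-2}$ with $p>N$. By Proposition
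\ref{P1}(b), $\ph_N(w_p)=\ph_N(w)$, the measures $w_p\,dm$ converge weakly to
$w\,dm$, and $s_N(w_p)\to s_N(w)$ pointwise in $\D$ as $p\to\infty$. So
\eqref{poi} passes to the limit.
\end{proof}

If $P$ is a polynomial of degree at most $N$ without zeros in $\overline\D$,
and $U=\ln|P|^2$, then the definition of the prediction error gives
\[
\int U\,dm\le\ell_N(w)+\ln\int e^Uw\,dm .
\]
The main lemma extends this inequality to functions $U$ glued from several
polynomials, whose degrees may even exceed $N$.

Fix $\rho\in(0,1)$. For an arc $I\subset\T$, let $\Gamma(I)\subset\D$ be the
path which goes radially from the initial point of $I$ to the circle
$|z|=\rho$, follows the arc $\rho I$, and returns radially to the final point
of $I$. The two endpoints on $\T$ are not included.

\begin{lem}\label{glue}
Let $w\in\Fp$, let $N\ge0$ be an integer, and let $\T$ be divided into arcs
$I_1,\ldots,I_r$, $r\ge2$. For each $l$ let $P_l$ be a polynomial of degree at
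most $N_l$ without zeros in $\overline\D$, and let $U=\ln|P_l|^2$ on $I_l$.
Suppose that $M,\eta\ge0$ and that, for every $l$ and every $z\in\Gamma(I_l)$,
\begin{equation}\label{hyp}
|s_N(w)(z)|\le\eta,\qquad
(N_l-N)\ln\frac1{|z|}\le\PP\big[U-\ln|P_l|^2\big](z)+M .
\end{equation}
Put $C_0=2r+(1-\rho)^{-3/2}$ and $\ep=C_0e^M\eta$. If $\ep\le1/2$, then
\[
\int U\,dm\le\ell_N(w)+\ln\int e^Uw\,dm+8\ep .
\]
\end{lem}

\begin{proof}
We omit the index $N$ from $\ph_N$, $s_N$ and $\omega_N$. Let $F$ be the outer
function with $\ln|F|^2=\PP[U]$ in $\D$. Both $F$ and $1/F$ are bounded, since
$U$ is. Put
\[
J=\Big(\int e^Uw\,dm\Big)^{1/2},\qquad \Gamma=\bigcup_l\Gamma(I_l),\qquad
B=\sup_{z\in\Gamma}\,(1-|z|)^{1/2}|F(z)\omega(z)| .
\]
On the set $\Gamma\cup\{|z|\le\rho\}$ we have
$|z\ph s/\ph^*|\le\max(\eta,\rho)<1$. So $\omega$ is bounded on this set, and
$B<\infty$.

Let $P_l^*(z)=z^{N_l}\overline{P_l(1/\bar z)}$ and
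\[
H_l=z^{N-N_l}P_l^*P_l/F .
\]
The function $H_l$ is analytic and bounded for $\rho/2<|z|<1$. Almost
everywhere on $I_l$ its boundary values are $\zeta^N|P_l|^2/F=\zeta^N\bar F$.
Since $|P_l^*|\le|P_l|$ in $\D$, the second inequality in \eqref{hyp} gives
\begin{equation}\label{H}
|H_l/F|\le|z|^{N-N_l}\exp\big\{-\PP\big[U-\ln|P_l|^2\big]\big\}\le e^M
\qquad\text{on }\Gamma(I_l).
\end{equation}

Consider the Cauchy integral
\[
Y(z)=\int\frac{F\,w\,\overline{\ph^*}}{1-z\bar\zeta}\,dm(\zeta),\qquad z\in\D .
\]
The function $w\overline{\ph^*}$ is the limit in $L^1$ of
$\PP[w\overline{\ph^*}](\tau\zeta)$ as $\tau\uparrow1$. Therefore Lemma
\ref{second} and Cauchy's formula yield
\begin{equation}\label{YR}
Y=F\omega+\overline R,\qquad
R(z)=\lim_{\tau\uparrow1}\int
\frac{\zeta^{N+1}\overline{F(\zeta)}\,(s\omega)(\tau\zeta)}{1-\bar z\zeta}
\,dm(\zeta).
\end{equation}
On $I_l$ we have $\zeta^{N+1}\bar F\,dm=H_l\,d\zeta/(2\pi i)$. For fixed $\tau$
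and $z$, the resulting integrand is analytic and bounded for
$\rho/2<|\zeta|<1$, so $I_l$ may be replaced by $\Gamma(I_l)$. For
$\zeta\in\Gamma$ the point $\tau\zeta$ lies in $\Gamma\cup\{|z|\le\rho\}$. By
bounded convergence,
\begin{equation}\label{R}
R(z)=\frac1{2\pi i}\sum_{l=1}^r\int_{\Gamma(I_l)}
\frac{H_l(\zeta)s(\zeta)\omega(\zeta)}{1-\bar z\zeta}\,d\zeta .
\end{equation}

Next we claim that, for all $z\in\D$,
\[
\frac1{2\pi}\sum_{l=1}^r\int_{\Gamma(I_l)}
\frac{|d\zeta|}{(1-|\zeta|)^{1/2}\,|1-\bar z\zeta|}\le\frac{C_0}{(1-|z|)^{1/2}} .
\]
Indeed, $|1-\bar z\zeta|\ge\max(1-|z|,1-|\zeta|)$. Hence the circular arcs
together contribute at most $(1-\rho)^{-3/2}$. Each of the $2r$ radial segments
contributes at most $(1-|z|)^{-1/2}$, because
$\int_0^\infty x^{-1/2}\max(x,d)^{-1}dx=4d^{-1/2}$. The claim, together with
\eqref{hyp}, \eqref{H} and \eqref{R}, gives
\begin{equation}\label{Rb}
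|R(z)|\le\ep B\,(1-|z|)^{-1/2},\qquad z\in\D .
\end{equation}

By the Cauchy--Schwarz inequality,
\[
|Y(z)|^2\le J^2\,\frac{\PP[|\ph^*|^2w](z)}{1-|z|^2} .
\]
In particular $|Y(0)|\le J$. On $\Gamma$ we have $|s|\le\eta\le1/2$, so
Proposition \ref{P1}(c) gives $\PP[|\ph^*|^2w]\le3$ there. From \eqref{YR} and
\eqref{Rb} we now get $B\le\sqrt3\,J+\ep B$, and hence $B\le4J$. Using
\eqref{YR} and \eqref{Rb} once more, at $z=0$, we obtain
\[
\exp\Big\{\frac12\int U\,dm-\frac12\ell_N(w)\Big\}
=|F(0)\omega(0)|\le(1+4\ep)J .
\]
Taking logarithms completes the proof.
\end{proof}

The last lemma provides the points at which the circle will be cut.

\begin{lem}\label{cut}
Let $W_1,\ldots,W_r$ be nonempty open arcs. Let $v_n,v_n'\ge0$, where the
sequence $v_n$ is bounded in $L^1$ and $v_n'\to0$ in $L^1$. Then there are
points $\zeta_{n,l}\in W_l$ such that $\PP[v_n]=O(1)$ and $\PP[v_n']=o(1)$,
uniformly on the union of the circle $|z|=\rho$ and the radii
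$[0,\zeta_{n,l})$.
\end{lem}

\begin{proof}
The functions $v_n''=v_n+v_n'/(\|v_n'\|_1+1/n)$ are bounded in $L^1$, and it is
enough to arrange that $\PP[v_n'']=O(1)$. On $|z|=\rho$ this is automatic. By
the weak type inequality for the radial maximal function (Garnett
\cite[Chapter I]{Ga}),
\[
m\Big\{\zeta:\sup_{0\le\tau<1}\PP[v_n''](\tau\zeta)>y\Big\}
\le C\|v_n''\|_1/y .
\]
For a sufficiently large $y$, independent of $n$, this set contains none of the
arcs $W_l$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
Note that \eqref{Delta} is equivalent to
\begin{equation}\label{Dl}
\Delta_n=\ell_n(f)+\ln G(h)-\sum_{j=1}^k\ell_n(f_j).
\end{equation}
The proof has four steps.

\medskip\noindent
{\sl Step 1. Reduction to the case where $f=f_j$ near $Z_j$.}
Let $\tilde f_j=f$ on a neighborhood of $Z_j$ on which $f/f_j$ is of power
type, and let $\tilde f_j=f_j$ elsewhere. These are separated components of $f$
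with the same sets $Z_j$. By Theorem B,
\[
\ell_n(\tilde f_j)=\ell_n(f_j)-\ln G(\tilde f_j/f_j)+o(1).
\]
So passing to the $\tilde f_j$ changes $\Delta_n$ by $o(1)$, and it changes
$L_j$ by a constant plus $o(1)$. By Proposition \ref{P3}(a) it changes
$\nu_j(n,c^\pm)$ by $O(1)$, and therefore $S_n(c^\pm)$ by $o(1)$.

We may thus assume that $f=f_j$ near $Z_j$. If $Z(f)=\T$, then $k=1$ because
$\T$ is connected, so $f=f_1$ and there is nothing to prove. From now on
$Z(f)\ne\T$.

\medskip\noindent
{\sl Step 2. Division of the circle.}
Choose $\delta>0$ so small that the closed $2\delta$-neighborhoods of the sets
$Z_j$ (in arc length) are disjoint and do not cover $\T$, and $f=f_j$ on the
$j$th of them. Let $A_j$ be the closed $\delta$-neighborhood of $Z_j$. Its
components have length at least $2\delta$, so it is a finite union of arcs. The
set $V=\T\setminus\bigcup_jA_j$ consists of finitely many open arcs. In each of
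them fix two disjoint open subarcs of length less than $\delta$, one adjacent
to each end. Call these subarcs $W_1,\ldots,W_r$.

Any choice of one point in each $W_l$ divides $\T$ into $r$ arcs. For
$1\le j\le k$, let $E_j$ be the union of those arcs which contain a component
of $A_j$. Let $E_0$ be the union of the remaining arcs. Then $E_0\subset V$,
$A_j\subset E_j$, and $f=f_j$ on $E_j$. Consequently
\begin{equation}\label{Gh}
\ln G(h)=\int_{E_0}\ln f\,dm-\sum_{j=1}^k\int_{\T\setminus E_j}\ln f_j\,dm .
\end{equation}
The points of division will depend on $n$. This does no harm when we pass to
the limit in integrals over the $E_j$ and their complements, because we use
only convergence in $L^1$ on the fixed sets $\T$, $V$ and $\T\setminus A_j$.

Put $\rho=1-\delta$. Let $i,j\ge1$ be distinct, let $I\subset E_j$ be an arc of
the division, and let $z\in\Gamma(I)$ and $\zeta\in A_i$. Then
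\[
d_{ij}-4\delta\le|\zeta-z|\le D_{ij}+4\delta,\qquad
2\rho^2\ln\frac1{|z|}\le1-|z|^2\le2\ln\frac1{|z|} .
\]
We fix $\delta$ so small that these inequalities imply
\begin{equation}\label{ker}
c_{ij}^-\ln\frac1{|z|}\le\frac{1-|z|^2}{|\zeta-z|^2}\le c_{ij}^+\ln\frac1{|z|} .
\end{equation}

\medskip\noindent
{\sl Step 3. The lower bound for $\Delta_n$.}
We glue the optimal polynomials of the components. Let $f_0=f$ on $V$ and
$f_0=1$ elsewhere, so that $\ln f_0\in L^1$. Put $A_0=\emptyset$ and $n_0=n$.
For $j\ge1$ put $\nu_j=\nu_j(n,c^-)$ and $n_j=\lfloor\nu_j\rfloor$. For
$0\le j\le k$ write
\[
y_j=u_{n_j}(f_j),\qquad p_j=y_j^+\one_{A_j},\qquad q_j=y_j-p_j .
\]
By Lemma \ref{loc}, the function $v=\sum_j|q_j|$ stays bounded in $L^1$ as
$n\to\infty$. In particular,
\begin{equation}\label{mass}
\int p_j\,dm=\ell_{n_j}(f_j)+O(1)=L_j(\nu_j)+O(1),\qquad j\ge1 .
\end{equation}
Choose the points of division by Lemma \ref{cut}, applied to $v$ and
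$|s_n(f)|$. This is possible by Proposition \ref{P2}(c). Since
$|s_n|\le\PP[|s_n|]$ in $\D$, we have $\PP[v]=O(1)$ and $|s_n(f)|=o(1)$
uniformly on all the paths $\Gamma(I)$.

We apply Lemma \ref{glue} with $w=f$ and $N=n$, using the polynomial
$\ph_{n_j}^*(f_j)$ on the arcs of $E_j$. Thus $U=y_j$ on $E_j$, and
\[
U-y_j\ge\sum_{i\ne j}p_i-v\qquad\text{on }\T,\quad 0\le j\le k .
\]
Let $z\in\Gamma(I)$ with $I\subset E_j$. If $j\ge1$, then \eqref{ker},
\eqref{mass} and \eqref{sys} give
\[
\PP[U-y_j](z)\ge\ln\frac1{|z|}\sum_{i\ne0,j}c_{ij}^-L_i(\nu_i)-O(1)
\ge(n_j-n)\ln\frac1{|z|}-O(1).
\]
If $j=0$, the resulting inequality also holds, since $p_i\ge0$ and $n_0=n$. So
\eqref{hyp} is satisfied with $M=O(1)$ and $\eta=o(1)$.

Proposition \ref{P2}(b) gives
\[
\int e^Uf\,dm=\sum_{j=0}^k\int_{E_j}e^{y_j}f_j\,dm
=\sum_{j=0}^km(E_j)+o(1)=1+o(1).
\]
Hence Lemma \ref{glue} shows that $\int U\,dm\le\ell_n(f)+o(1)$. On the other
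hand, by Lemma \ref{loc} and \eqref{Gh},
\[
\int U\,dm=\int_{E_0}y_0\,dm+
\sum_{j=1}^k\Big[\ell_{n_j}(f_j)-\int_{\T\setminus E_j}y_j\,dm\Big]
=\sum_{j=1}^k\ell_{n_j}(f_j)-\ln G(h)+o(1).
\]
In view of \eqref{Dl}, we obtain
$\Delta_n\ge\sum_j[L_j(n_j)-L_j(n)]-o(1)=S_n(c^-)-o(1)$.

\medskip\noindent
{\sl Step 4. The upper bound for $\Delta_n$.}
Now we split the optimal polynomial of $f$. In this step $i,j\in\{1,\ldots,k\}$,
and the letters $p_j,y_j,v$ are given new meanings. Write
\[
u=u_n(f),\qquad p_j=u^+\one_{A_j},\qquad q=u-\sum_jp_j,\qquad T_j=\int p_j\,dm,
\]
and put
\[
N_j=n+\Big\lceil\sum_{i\ne j}c_{ij}^+T_i\Big\rceil\ge n .
\]
Let $g_j=1$ on $A_j$ and $g_j=f_j$ elsewhere, so that $\ln g_j\in L^1$, and let
$y_j=u_n(g_j)$. By Lemma \ref{loc}, the function $v=|q|+\sum_j|y_j|$ stays
bounded in $L^1$. None of these objects depends on the points of division. We
choose those points anew by Lemma \ref{cut}, applied to $v$ and
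$\sum_j|s_{N_j}(f_j)|$.

Fix $j$. We apply Lemma \ref{glue} with $w=f_j$ and $N=N_j$, using
$\ph_n^*(f)$ on the arcs of $E_j$ and $\ph_n^*(g_j)$ on all other arcs. Both
polynomials have degree at most $n$. The glued function $U_j$ equals $u$ on
$E_j$ and $y_j$ elsewhere, so
\[
U_j-u\ge-\sum_{i\ne j}p_i-v,\qquad U_j-y_j\ge-v\qquad\text{on }\T .
\]
If $I\subset E_j$ and $z\in\Gamma(I)$, then \eqref{ker} gives
\[
\PP[U_j-u](z)\ge-\ln\frac1{|z|}\sum_{i\ne j}c_{ij}^+T_i-O(1)
\ge(n-N_j)\ln\frac1{|z|}-O(1).
\]
On the paths of the other arcs we have $\PP[U_j-y_j]\ge-O(1)$, while
$n-N_j\le0$. So \eqref{hyp} again holds with $M=O(1)$ and $\eta=o(1)$. By
Proposition \ref{P2}(b),
\[
\int e^{U_j}f_j\,dm=\int_{E_j}e^uf\,dm+\int_{\T\setminus E_j}e^{y_j}g_j\,dm
=1+o(1).
\]
Lemma \ref{glue} therefore yields
\begin{equation}\label{Uj}
\int U_j\,dm\le\ell_{N_j}(f_j)+o(1),\qquad j=1,\ldots,k .
\end{equation}

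We use \eqref{Uj} twice. First, $|U_j-p_j|\le v$, and so
$T_j\le L_j(N_j)+O(1)$. It follows that
\[
N_j\le n+\sum_{i\ne j}c_{ij}^+L_i(N_i)+O(1),\qquad j=1,\ldots,k,
\]
and Proposition \ref{P3}(a) gives $N_j\le\nu_j(n,c^+)+O(1)$. Second, by Lemma
\ref{loc} and \eqref{Gh},
\[
\sum_j\int U_j\,dm=\ell_n(f)-\int_{E_0}u\,dm+\sum_j\int_{\T\setminus E_j}y_j\,dm
=\ell_n(f)+\ln G(h)+o(1).
\]
Summing \eqref{Uj} over $j$ and using \eqref{Dl}, we conclude that
\[
\Delta_n\le\sum_j\big[L_j(N_j)-L_j(n)\big]+o(1)\le S_n(c^+)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $2/d_{ij}^2=2/D_{ij}^2=c_{ij}$, where
$c_{ij}=1/(2\sin^2((\la_i-\la_j)/2))$. Theorem \ref{T1} applies with
$c^\pm=(1\pm\ep)c$ for every $\ep\in(0,1)$. Hence, if $\ep_n\to0$ slowly
enough, then for all large $n$
\[
S_n((1-\ep_n)c)-\ep_n\le\Delta_n\le S_n((1+\ep_n)c)+\ep_n .
\]
By Proposition \ref{P3}(b), the function $\theta\mapsto S_n(\theta c)$ is
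continuous. So there is $\theta_n\in[1-\ep_n,1+\ep_n]$ with
$|\Delta_n-S_n(\theta_nc)|\le\ep_n$. Together with \eqref{Delta}, this gives
\eqref{law}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We keep the notation of the preceding proof. We have
$L_i(x)\sim B_ix^{\gamma_i}$, and $\nu_i\sim n$ by Proposition \ref{P3}(b).
Therefore $\nu_j-n=(1+o(1))\sum_{i\ne j}c_{ij}B_in^{\gamma_i}$. The mean value
theorem, applied to $K_j$, gives
\[
L_j(\nu_j)-L_j(n)=(1+o(1))\,\gamma_jB_jn^{\gamma_j-1}
\sum_{i\ne j}c_{ij}B_in^{\gamma_i}+o(1).
\]
It remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Call a nonnegative nondecreasing function $K$ {\it negligible for} $L_j$ if
$L_j(x+K(x))-L_j(x)\to0$ as $x\to\infty$. It suffices to check this for
integer $x$, because replacing $x$ by $\lceil x\rceil$ does not decrease the
first term and changes the second by $o(1)$. Thus \eqref{crit} says that $L_i$
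is negligible for $L_j$ whenever $i\ne j$.

Constants are negligible. If $K_1$ and $K_2$ are negligible, then so is
$K_1+K_2$, since $x+K_1(x)+K_2(x)\le y+K_2(y)$ for $y=x+K_1(x)$. By
monotonicity of $L_j$, every positive multiple of a negligible function is then
negligible.

Suppose that $\Delta_n\to0$, and apply Theorem \ref{T1} with all $c_{ij}^->0$.
We get $S_n(c^-)\to0$. Since $\nu_j(n,c^-)\ge n+c_{ij}^-L_i(n)$, the function
$c_{ij}^-L_i$ is negligible for $L_j$, and hence so is $L_i$.

Conversely, assume \eqref{crit}. Take $c^+$ as in Theorem \ref{T1} and put
\[
x_j=n+\sum_{i\ne j}c_{ij}^+\,(L_i(n)+1).
\]
Then $L_j(x_j)-L_j(n)\to0$ for every $j$. For large $n$ this implies
$x_j\ge n+\sum_{i\ne j}c_{ij}^+L_i(x_i)$, and Proposition \ref{P3}(a) gives
$\nu_j(n,c^+)\le x_j$. So $S_n(c^+)\to0$, and $\Delta_n\to0$ by \eqref{two}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
(a) The slopes of $L_j$ on $[n,\infty)$ are $o(n^{-1/2})$, and
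$L_i(n)=o(n^{1/2})$. Hence \eqref{crit} holds.

(b) Since $L_i(x)\to\infty$, condition \eqref{prod} means that
$L_i(n)L_j(n)=o(n)$. Choose $x_0$ with $L_i(x_0)\ge1$, and let
$x_{p+1}=x_p+L_i(x_p)$. Then $x_p\to\infty$. The slopes of $L_i$ tend to zero,
so $x_{p+1}\sim x_p$ and $L_i(x_{p+1})\sim L_i(x_p)$. By Theorem \ref{T3},
$L_i$ is negligible for $L_j$, and therefore
\[
\int_{x_p}^{x_{p+1}}L_i\,dL_j\le L_i(x_{p+1})\big[L_j(x_{p+1})-L_j(x_p)\big]
=o(x_{p+1}-x_p).
\]
Hence $\int_0^nL_i\,dL_j=o(n)$. Interchanging $i$ and $j$ and adding the two
relations, we obtain $L_i(n)L_j(n)=o(n)$.

(c) If $L_j=K_j+o(1)$ with $K_j$ concave, then
\[
L_j(n+L_i(n))-L_j(n)\le L_i(n)\,\frac{K_j(n)-K_j(0)}{n}+o(1).
\]
The right-hand side tends to zero under \eqref{prod}, so \eqref{crit} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
If $Z(f)$ is empty, then \eqref{ratio} follows from the Kolmogorov--Szeg\H{o}
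theorem. Otherwise $Z(fg)=Z(f)$, and $f$ alone forms a system of separated
components of $fg$, with $h=g$. For $k=1$ both sums $S_n(c^\pm)$ vanish. So
Theorem \ref{T1} gives $\Delta_n\to0$, which is \eqref{ratio}.
\end{proof}

\section{Examples}\label{ex}

\begin{exa}
We return to the example that closes \cite{BG}. The densities $\hat f_1$ and
$\hat f_2$ in \eqref{hat} are separated components of $f_a$. They are rotations
of each other, so $L_1=L_2$. By uniqueness, the solution in Theorem \ref{T2}
has $\nu_1=\nu_2=:\nu(n)$. Theorems A and \ref{T2} give
\[
2L_1(\nu(n))=a\ln n+C+o(1)
\]
with a real constant $C$. Since $\nu(n)\sim n$ and $L_1$ is monotone, it
follows that $2L_1(x)=a\ln x+C+o(1)$. Thus
\[
\si_n^2(\hat f_1)=\si_n^2(\hat f_2)\simeq n^{-a/2},
\]
and each zero is responsible for exactly half of Rosenblatt's exponent.

Now let $\la_1,\ldots,\la_k$ be distinct points of the circle, let $a_j>0$, and
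let $f(\la)=\prod_j\exp\{-a_j\pi/|\la-\la_j|\}$, with distances measured along
the circle. By Corollary \ref{C2}(c) the factors act independently. Hence
\[
\si_n^2(f)\sim C(a_1,\ldots,a_k)\,n^{-(a_1+\cdots+a_k)/2},
\]
and the constant does not depend on the positions of the zeros.
\end{exa}

\begin{exa}
For flatter zeros the positions matter. Let
\[
w_{a,\beta}(\la)=\exp\{-a|e^{i\la}-1|^{-\beta}\},\qquad a>0,\quad\beta>1 .
\]
We first read off the prediction error of this single zero from known results.
Put $Q(y)=2^{-\beta-1}a(1-y^2)^{-\beta/2}$, and for $x>0$ define
$\xi_x\in(0,1)$ by
\begin{equation}\label{mrs}
x=\frac2\pi\int_0^1\frac{\xi_xy\,Q'(\xi_xy)}{\sqrt{1-y^2}}\,dy .
\end{equation}
Then $\xi_x\to1$ as $x\to\infty$. By Levin and Lubinsky
\cite[Theorem 1.22]{LL}, the leading coefficients $\kappa_n$ of the orthonormal
polynomials for $e^{-2Q(y)}dy$ on $(-1,1)$ satisfy
\[
\kappa_n\sim\frac1{\sqrt{2\pi}}\Big(\frac2{\xi_n}\Big)^{n+1/2}
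\exp\Big\{\frac2\pi\int_0^1\frac{Q(\xi_ny)}{\sqrt{1-y^2}}\,dy\Big\}.
\]

We transfer this to the circle by the Delsarte--Genin substitution
$y=\cos(\la/2)$, $0<\la<2\pi$. It turns $e^{-2Q}dy$ into $\tilde w\,d\la$,
where $\tilde w=\frac12|\sin(\la/2)|\,w_{a,\beta}$. If $\Psi_n$ is the monic
orthogonal polynomial for $\tilde w$, then $e^{-in\la/2}(\Psi_n+\Psi_n^*)$ is
an orthogonal polynomial of degree $n$ in $y$. Its leading coefficient is
$2^n(1+\Psi_n(0))$, and its squared norm is $2(1+\Psi_n(0))\si_n^2(\tilde w)$.
By Proposition \ref{P2}(a),
$\Psi_n(0)^2=1-\si_n^2(\tilde w)/\si_{n-1}^2(\tilde w)\to0$. So Theorem B gives
$\si_n^2(w_{a,\beta})\simeq\si_n^2(\tilde w)\simeq4^n\kappa_n^{-2}$. Thus the
function $L$ of the density $w_{a,\beta}$ satisfies $L(n)=K(n)+o(1)$, where
\[
K(x)=-2x\ln\xi_x+\frac4\pi\int_0^1\frac{Q(\xi_xy)}{\sqrt{1-y^2}}\,dy+{\rm const}.
\]

When $K$ is differentiated, the terms containing $d\xi_x/dx$ cancel by
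\eqref{mrs}. So $K'(x)=-2\ln\xi_x\sim1-\xi_x^2\to0$, and $L(x)=K(x)+o(1)$ for
real $x$ as well. The substitution $\xi_x^2(1-y^2)=(1-\xi_x^2)v^2$ in
\eqref{mrs} gives
\[
x\,(1-\xi_x^2)^{(\beta+1)/2}\to
\frac{a\beta}{2^\beta\pi}\int_0^\infty\frac{dv}{(1+v^2)^{\beta/2+1}}
=\frac{a\,\Gamma((\beta+1)/2)}{2^\beta\sqrt\pi\,\Gamma(\beta/2)}=:A ,
\]
where $\Gamma$ is Euler's function. Hence $w_{a,\beta}$ satisfies the
hypothesis of Corollary \ref{C1} with
\[
\gamma=\frac{\beta-1}{\beta+1},\qquad B=\frac{A^{2/(\beta+1)}}{\gamma} .
\]

Now take two distinct points $\la_1,\la_2$ of the circle, and let
$f_j(\la)=w_{a_j,\beta_j}(\la-\la_j)$. The number $\gamma_1+\gamma_2-1$ has the
sign of $(\beta_1-1)(\beta_2-1)-4$. Corollary \ref{C1} therefore shows that
\[
\lim_{n\to\infty}\frac{2\pi\,\si_n^2(f_1f_2)}{\si_n^2(f_1)\,\si_n^2(f_2)}=
\begin{cases}
1&\text{if }(\beta_1-1)(\beta_2-1)<4,\\[1mm]
\exp\Big\{-\dfrac{B_1B_2}{2\sin^2((\la_1-\la_2)/2)}\Big\}
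&\text{if }(\beta_1-1)(\beta_2-1)=4,\\[3mm]
0&\text{if }(\beta_1-1)(\beta_2-1)>4.
\end{cases}
\]
For $\beta_1=\beta_2=3$ we have $B_j=\sqrt{a_j/\pi}$, and the limit equals
\[
\exp\Big\{-\frac{\sqrt{a_1a_2}}{2\pi\sin^2((\la_1-\la_2)/2)}\Big\}.
\]
The errors $\si_n^2(f_1)$ and $\si_n^2(f_2)$ do not depend on $\la_1$ and
$\la_2$. So in this case the distance between the zeros can be recovered from
the asymptotics of $\si_n^2(f_1f_2)$, and the sequence is asymptotically
hardest to predict when the zeros are antipodal.
\end{exa}

\end{document}
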